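# Safety and Exponential Q-Learning

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, D83

Keywords: learning, stochastic games, Q-learning, minmax, logit choice

**Abstract:** We study ordinary tabular Q-learning, in which the agent sees only the state and his own payoff and uses no importance weights. Suppose that he chooses actions with exponential (softmax) probabilities and uses step sizes $n^{-\omega}$, $0<\omega<1$. Then in every finite discounted stochastic game, against any opponents, his long-run average payoff is at least the average minmax value of the states he visits, less an amount proportional to the temperature. Slow cooling removes this loss. With three or more actions and $1/2<\omega<1$, no other continuous, fully mixed, cautious rule based on differences between estimates has a guaranteed loss that vanishes with the temperature. When two exponential Q-learners play a zero-sum game and every state is visited with frequency bounded away from zero, suitably weighted averages of their play are approximately optimal strategies.

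## 1. Introduction

A player who observes only his own payoffs can evaluate an action in two ways. He can average the payoffs it brought when he used it. Or he can reconstruct what it would have brought in all periods, by dividing each observed payoff by the probability with which the action was chosen. The first method is the one in common use, and its extension to problems with a state variable is Q-learning (Watkins and Dayan (1992)). The second, importance weighting, underlies most of the theory of payoff-based learning against an opponent. The reason is that an opponent can make an action pay well when it is unlikely to be chosen and badly when it is likely. Plain averages then carry a bias that more data does not remove.

Fudenberg and Levine (1995) asked two things of a learning rule. It should be *consistent*, or nearly optimal in a stationary environment, and it should be *safe*, securing the minmax payoff in every environment. They obtained both from the stronger property of universal consistency, now usually called no regret, which they established for fictitious play with exponential weights. For a player who sees only his own payoffs they proposed importance weighting, an approach developed by Auer, Cesa-Bianchi, Freund and Schapire (2002). They also asked whether the exponential form is special. When opponents' actions are observed it is not (Fudenberg and Levine (1999)).

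This paper returns to the two original requirements. Our main result is that they can be met without importance weights: Q-learning with exponential choice probabilities is approximately safe and consistent, for the usual polynomial step sizes. This holds in every finite discounted stochastic game, with no assumption on the transitions, when the benchmark is the value of the states actually visited. A version tuned to a horizon $T$ falls short by $O(T^{2/3})$ in expectation. The same version can have regret proportional to $T$, so its safety is not a by-product of universal consistency.

Here the exponential form is essential. With three or more actions, and step sizes $n^{-\omega}$ with $1/2<\omega\le1$, every other choice rule in the class defined in Section 2 can be held below the value of a simple variant of matching pennies. The shortfall does not vanish as the rule approaches a best response.

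Earlier guarantees for stochastic games concern algorithms designed for the purpose. Those of Littman (1994) and Brafman and Tennenholtz (2002) observe the opponent's actions. Leslie and Collins (2005), in matrix games, and Sayin, Zhang, Leslie, Başar and Ozdaglar (2021), in stochastic games, divide the step size by the probability of the action. Tian, Wang, Yu and Sra (2021) run an importance-weighted algorithm at each state of an episodic game, and fall short of the value by $\tilde O(T^{2/3})$ against arbitrary opponents. For unweighted estimates with exponential choice, Cominetti, Melo and Sorin (2010) prove convergence when choice is noisy enough to make the dynamics a contraction, while Arslantas, Yuceel and Sayin (2024) study how a strategic opponent can exploit Q-learners.

The closest antecedent is Beggs (2005), who shows that a player in a matrix game who chooses actions in proportion to their cumulative payoffs cannot be held permanently below his minmax payoff. Like his argument, ours uses a function of each action's score whose slope cancels the choice probability. We know of no earlier minmax guarantee for Q-learning itself.

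We also consider two exponential Q-learners who play a zero-sum game against each other. Their payoffs and estimates are close to the value on average. If all states recur with positive frequency, approximately optimal strategies can be read off from their play. We make no claim that play itself converges.

## 2. The Model

There are finite sets $S$ of states, $A$ of actions and $Y$ of outcomes, with $K=|A|\ge2$. An outcome is a profile of opponents' actions. In period $t$, at state $s_t$, the agent chooses $a_t$ and the *environment* chooses $y_t$. The environment may randomize and may depend on the entire history, but given the history, $a_t$ and $y_t$ are independent. A payoff $r_t\in[0,1]$ and a state $s_{t+1}$ are then drawn from a distribution that depends only on $(s_t,a_t,y_t)$. The mean payoff is $u(s,a,y)$ and the transition probability is $P(s'|s,a,y)$. The agent knows neither, and never observes $y_t$.

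Fix a discount factor $\delta\in[0,1)$, and let $v(s)\in[0,1]$ be the agent's normalized discounted minmax value. Put

$$D(s,a,y)=(1-\delta)u(s,a,y)+\delta\sum_{s'}P(s'|s,a,y)v(s')-v(s).$$

By Shapley (1953), each matrix game $D(s,\cdot,\cdot)$ has value zero. So there are mixed actions $x^*(\cdot|s)$ such that

$$\sum_a x^*(a|s)D(s,a,y)\ge0\quad\text{for all }s,y.\tag{2.1}$$

A *repeated game* is the case of one state and $\delta=0$.

We write $o(T)$ for a quantity bounded by a deterministic function of smaller order than $T$, except on an event whose probability is summable in $T$. Both bounds must be uniform over environments and initial states. The symbol $o(1)$ is used in the same way. By Azuma's inequality, a sum of $T$ bounded martingale differences is $O(T^{2/3})$ in this sense. Sums over $t$ run from 1 to $T$ unless indicated.

**Definition 2.1:** A rule is *$\varepsilon$-safe* if $\sum_t(v(s_t)-r_t)\le\varepsilon T+o(T)$. It is *safe* if it is $0$-safe.

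By the Borel–Cantelli lemma, an $\varepsilon$-safe rule has a long-run average shortfall of at most $\varepsilon$ almost surely. In a repeated game it is $\varepsilon'$-safe in Fudenberg and Levine's sense for every $\varepsilon'>\varepsilon$.

To interpret the definition in a stochastic game, note that $\sum_t r_t$ is within $1/(1-\delta)$ of the sum of the realized discounted payoffs from dates $1,\dots,T$ onward. So on average over dates, the agent collects from then on nearly what he could have guaranteed had he known the game. The benchmark has to follow the states visited, since no learner can avoid an irreversible mistake in the first period.

**Definition 2.2:** A rule is *$\varepsilon$-consistent* if, whenever the environment is a stationary strategy, the inequality of Definition 2.1 holds with $v$ replaced by the value of a best response to that strategy.

A stationary environment can be absorbed into the law of motion, leaving a game with one outcome. Hence a rule that is $\varepsilon$-safe in every game is $\varepsilon$-consistent, and we need only discuss safety.

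A *Q-learner* starts with a table $Q_1\in[0,1]^{S\times A}$ and nonincreasing step sizes $\alpha_n\in(0,1]$. Let

$$q_t=Q_t(s_t,a_t),\qquad m_t=\max_aQ_t(s_t,a),\qquad m_t'=\max_aQ_t(s_{t+1},a).$$

If period $t$ is the $n_t$-th occurrence of the pair $(s_t,a_t)$, he sets

$$Q_{t+1}(s_t,a_t)=q_t+\alpha_{n_t}\theta_t,\qquad \theta_t=(1-\delta)r_t+\delta m_t'-q_t,$$

and leaves all other entries unchanged. The entries stay in $[0,1]$, so $|\theta_t|\le1$ and

$$|m_t'-m_{t+1}|\le\alpha_{n_t}.\tag{2.2}$$

**Definition 2.3:** A *choice rule* is a continuous map $\sigma$ from $\mathbb R^A$ to fully mixed actions that is unchanged when a constant is added to all coordinates, and is *cautious*: $\sigma_a(z)\to0$ as $z_a\to-\infty$ with the other coordinates fixed. A Q-learner with *intensity* $\kappa>0$, or temperature $1/\kappa$, draws $a_t$ from $\sigma(\kappa Q_t(s_t,\cdot))$. The rule is *exponential* if $\sigma_a(z)$ is proportional to $w_a\exp(kz_a)$ for some $w_a>0$ and $k>0$.

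For an exponential rule we absorb $k$ into $\kappa$, normalize $\min_aw_a=1$, and put

$$W=\sum_aw_a,\qquad \Lambda=\frac{\log W}{1-\delta},\qquad Z_t=\sum_aw_a\exp(\kappa Q_t(s_t,a)).$$

The usual softmax rule has $W=K$.

## 3. Exponential Q-Learning

**Proposition 3.1:** Consider a Q-learner with an exponential choice rule, in any game of Section 2.

(a) If $\alpha_n=n^{-\omega}$ with $0<\omega<1$, then for every $Q_1$ and $\kappa$ he is $2\Lambda/\kappa$-safe.

(b) With the same step sizes, suppose the intensity in period $t$ is $\kappa_t$, where $\kappa_t$ is nondecreasing, $\kappa_t\to\infty$ and $\kappa_t/\log t\to0$. Then he is safe.

(c) Given $T\ge|S|K$, let $Q_1\equiv1$, $\kappa=(T/(|S|K))^{1/3}$ and $\alpha_n\equiv\kappa^{-2}$. Then in every environment

$$E\sum_t(v(s_t)-r_t)\le\frac{3\log W+11}{1-\delta}\,(|S|K)^{1/3}\,T^{2/3}.$$

The proof has two parts. We first show that the agent earns on average almost what his table promises. We then show that the table cannot persistently promise much less than the value. Let $E_t$ denote expectation given the history before period $t$, the state $s_t$ and the outcome $y_t$.

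**Lemma 3.2:** For any choice rule, $|\sum_t\theta_t|\le|S|K/\alpha_T$, and

$$(1-\delta)\sum_t(m_t-r_t)\le\sum_t(m_t-q_t)+\frac{|S|K}{\alpha_T}+1+\sum_t\alpha_{n_t}.$$

For an exponential rule, $E_t(m_t-q_t)\le(\log W)/\kappa$.

*Proof:* Fix a pair that occurs $N\ge1$ times, and let $Q^{(n)}$ be its entry after $n$ updates. Its contribution to $\sum_t\theta_t$ is

$$\sum_{n=1}^N\frac{Q^{(n)}-Q^{(n-1)}}{\alpha_n}=\frac{Q^{(N)}}{\alpha_N}-\left[\frac{Q^{(0)}}{\alpha_1}+\sum_{n=1}^{N-1}Q^{(n)}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)\right].$$

Both terms on the right lie in $[0,1/\alpha_N]$, which gives the first claim. The second follows from the identity

$$(1-\delta)(m_t-r_t)=(m_t-q_t)-\theta_t+\delta(m_t'-m_t)$$

and (2.2). For the third, $E_t\exp(\kappa(m_t-q_t))=W\exp(\kappa m_t)/Z_t\le W$, and Jensen's inequality applies. ❑

For the second part of the argument, define the shortfalls

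$$d_t=v(s_t)-m_t,\qquad d_t'=v(s_{t+1})-m_t'.$$

Define also

$$G_t(s,a)=\exp\big(\kappa(v(s)-Q_t(s,a))\big),\qquad g_t=G_t(s_t,a_t),$$

$$\xi_t=(1-\delta)r_t+\delta v(s_{t+1})-v(s_t).$$

Let $I(s,a)$ be the set of periods $t\le T$ in which the pair $(s,a)$ occurs. With $\alpha_0=\alpha_1$, put

$$c_n=\tfrac12\kappa^2\alpha_ne^{\kappa\alpha_n}+\frac1{\alpha_n}-\frac1{\alpha_{n-1}}.$$

**Lemma 3.3:** Along every history, for every pair $(s,a)$ and real $L$, with $N=|I(s,a)|$,

$$\frac{G_{T+1}(s,a)}{\alpha_N}+\sum_{t\in I(s,a)}g_t(\kappa\xi_t+1+L-c_{n_t})\le\frac{G_1(s,a)}{\alpha_1}+e^L\sum_{t\in I(s,a)}\exp(\kappa\delta d_t').$$

*Proof:* Let $t$ be the $n$-th occurrence of the pair. Then $G_{t+1}(s,a)=g_t\exp(-\kappa\alpha_n\theta_t)$. Since $e^z\le1+z+\frac12z^2e^{|z|}$,

$$\frac{G_{t+1}(s,a)}{\alpha_n}-\frac{G_t(s,a)}{\alpha_{n-1}}\le g_t(c_n-\kappa\theta_t).$$

From the definitions, $\kappa\theta_t=\kappa\xi_t+\log g_t-\kappa\delta d_t'$. Applying $1+z\le e^z$ with $z=L+\kappa\delta d_t'-\log g_t$ gives

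$$g_t(\kappa\delta d_t'-\log g_t)\le e^L\exp(\kappa\delta d_t')-(1+L)g_t.$$

Substitute this and sum over $n$. The left side telescopes, because $G(s,a)$ changes only when the pair occurs. ❑

**Lemma 3.4:** For an exponential rule, let $\pi_t=\exp(\kappa v(s_t))/Z_t$. Then $\pi_t\ge\exp(\kappa d_t)/W$, and for every action $a$ and real $L$,

$$E_t\big[1\{a_t=a\}\,g_t(\kappa\xi_t+1+L)\big]=w_a\pi_t\big(\kappa D(s_t,a,y_t)+1+L\big).$$

*Proof:* The inequality follows from $Z_t\le W\exp(\kappa m_t)$. The probability of $a$ is $w_a\exp(\kappa Q_t(s_t,a))/Z_t$, and its product with $G_t(s_t,a)$ is $w_a\pi_t$. Given also that $a_t=a$, the mean of $\xi_t$ is $D(s_t,a,y_t)$. ❑

*Proof of Proposition 3.1:* (a) We have $g_t\le e^\kappa$, $\sum_t\alpha_{n_t}=O(T^{1-\omega})$ and $\sum_tc_{n_t}=O(T^{1-\omega}+T^\omega)$. In Lemma 3.3, drop the first term, which is positive, and use (2.2) to replace $d_t'$ by $d_{t+1}$. Replace the summands on the left by their conditional expectations from Lemma 3.4. The error in doing so is a sum of bounded martingale differences. Dividing by $w_a\ge1$, we obtain for each fixed $L$

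$$\sum_{t:s_t=s}\pi_t\big(\kappa D(s,a,y_t)+1+L\big)\le e^L\sum_{t\in I(s,a)}\exp(\kappa\delta d_{t+1})+o(T).\tag{3.1}$$

Take $L=0$, multiply by $x^*(a|s)\le1$, and sum over all pairs. By (2.1),

$$\frac1W\sum_t\exp(\kappa d_t)\le\sum_t\pi_t\le\sum_t\exp(\kappa\delta d_t)+o(T).$$

Let $X=T^{-1}\sum_t\exp(\kappa d_t)$. Since $x\mapsto x^\delta$ is concave, $X\le WX^\delta+o(1)$. Thus either $X\le1$ or $X^{1-\delta}\le W+o(1)$. In both cases

$$\frac1T\sum_t\exp(\kappa d_t)\le e^\Lambda+o(1).\tag{3.2}$$

Jensen's inequality now gives $\sum_td_t\le T\Lambda/\kappa+o(T)$. Lemma 3.2 gives

$$\sum_t(m_t-r_t)\le T\Lambda/\kappa+o(T).\tag{3.3}$$

Since $v(s_t)-r_t=d_t+(m_t-r_t)$, this proves (a).

(b) Repeat the argument with $\kappa_t$ in place of $\kappa$ in all quantities dated $t$, and write $\bar\kappa=\kappa_{T+1}$. There are two new errors. First, raising the intensity from $\kappa_t$ to $\kappa_{t+1}$ changes $G(s,a)$ by at most $e^{\bar\kappa}(\kappa_{t+1}-\kappa_t)$. This adds at most $\bar\kappa e^{\bar\kappa}T^\omega$ to the right side of Lemma 3.3. Second, replacing $\kappa_t$ by $\kappa_{t+1}$ in $\exp(\kappa_t\delta d_{t+1})$ costs at most $\bar\kappa e^{\bar\kappa}$ in total.

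These errors, and all those in (a), are $O(e^{3\bar\kappa}T^\nu)$ with $\nu=\max\{\omega,1-\omega,2/3\}<1$. They are therefore $o(T)$, and

$$T^{-1}\sum_t\exp(\kappa_td_t)\le e^\Lambda+o(1).$$

Since $d_t\le\min\{1,\exp(\kappa_td_t)/\kappa_t\}$ and $\kappa_t\to\infty$, it follows that $\sum_td_t\le o(T)$. Lemma 3.2 gives $\sum_t(m_t-r_t)\le\sum_t\Lambda/\kappa_t+o(T)=o(T)$.

(c) Now $\kappa\ge1$, $c_n\le e/2<2$ and $G_1\le1$. Take $L=2$ in Lemma 3.3, so that $1+L-c_n\ge1$. Multiply by $x^*(a|s)/w_a$, sum over pairs and take expectations. The terms in $G_{T+1}$ contribute at least $E\exp(\kappa d_{T+1})/W$, because $G_{T+1}(s_{T+1},a)\ge\exp(\kappa d_{T+1})$ for every $a$. Also $\kappa|d_t'-d_{t+1}|\le1$ by (2.2). Lemma 3.4 and (2.1) therefore give

$$\frac1W\sum_{t=1}^{T+1}E\exp(\kappa d_t)\le|S|\kappa^2+e^3\sum_{t=1}^{T+1}E\exp(\kappa\delta d_t).$$

Let $X$ be the average of $E\exp(\kappa d_t)$ over these $T+1$ periods. Since $|S|\kappa^2\le T$, we have $X\le W(1+e^3X^\delta)$, and so $X\le(22W)^{1/(1-\delta)}$. By Jensen's inequality and $d_{T+1}\ge-1$,

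$$E\sum_td_t\le\frac{(T+1)\log(22W)}{\kappa(1-\delta)}+1.$$

Lemma 3.2 gives

$$(1-\delta)E\sum_t(m_t-r_t)\le\frac{T\log W}\kappa+|S|K\kappa^2+1+\frac T{\kappa^2}.$$

Each of $|S|K\kappa^2$, $1$ and $T/\kappa^2$ is at most $T/\kappa=(|S|K)^{1/3}T^{2/3}$. Adding the two bounds, and using $T+1\le2T$ and $2\log22+4<11$, completes the proof. ❑

The decisive step is Lemma 3.4. When an estimate is measured on the scale $\exp(-\kappa Q)$, a rarely chosen action moves further each time it is chosen, by just enough to offset its rarity. All actions are then evaluated under the same weights $\pi_t$ on periods. The opponent can manipulate these weights, but (2.1) holds period by period and so survives any weighting.

Regret, which weights periods equally, has no such protection. Consider the rule of part (c) in a repeated game with two equally weighted actions and $T=10j$. Let the payoff vector be $(0,0)$ for $j$ periods, $(\frac12,0)$ for $j$ periods, and $(\frac12,1)$ for $8j$ periods. The following statements hold with probability tending to one.

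- In the first phase both estimates fall below $1/\kappa$. This takes $O(\kappa^2\log\kappa)=o(j)$ plays of each action, and the action with the higher estimate has probability at least $1/2$.
- In the second phase action 1 has probability at least $1/(1+e)$, so its estimate passes $1/4$.
- In the third phase action 2 is never tried, since its probability is at most $e^{1-\kappa/4}$.

The agent earns at most $4.5j$, while action 2 would have earned $8j$.

## 4. Other Choice Rules

One might expect the cancellation in Lemma 3.4 to be a convenience of the proof. This section shows that it is necessary, and that a single game, up to the names of the actions, detects its failure.

**Definition 4.1:** *Matching pennies with decoys* is the repeated game with $A=\{1,\dots,K\}$, $Y=\{y\in\{0,1\}^A:y_1+y_2\ge1\}$ and payoff $y_a$.

The value is $1/2$, and the agent secures it by mixing equally between actions 1 and 2. By randomizing, the opponent can produce any vector of mean payoffs $\mu\in[0,1]^A$ with $\mu_1+\mu_2\ge1$.

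**Proposition 4.1:** Let $K\ge3$ and $\alpha_n=n^{-\omega}$ with $1/2<\omega\le1$. Suppose that the choice rule $\sigma$ is not exponential. Then there are a numbering of the actions and an $\eta>0$ such that, for every sufficiently large $\kappa$ and every $Q_1$, some environment in matching pennies with decoys yields

$$\limsup_{T\to\infty}\frac1T\sum_tr_t\le\frac12-\eta\quad\text{almost surely.}$$

Together with Proposition 3.1(a), this is a characterization for $K\ge3$ and $1/2<\omega<1$. A choice rule makes Q-learning $\varepsilon$-safe at all high enough intensities, for every game, discount factor and $\varepsilon>0$, if and only if it is exponential. For example, it is unsafe to choose the highest estimate after adding independent normal errors of a fixed small variance.

We first identify the behavior to be exploited, a violation of Luce's (1959) independence of irrelevant alternatives. Let $\mathbf e_a$ be the unit vectors and $\mathbf 1$ their sum. Distances are in the supremum norm.

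**Lemma 4.2:** If $K\ge3$ and $\sigma$ is not exponential, the actions can be numbered so that for some $z^0\ge0$, some $z^1=z^0+\ell\mathbf e_3$ and some $b>0$,

$$\frac{\sigma_2(z^1)}{\sigma_1(z^1)}<b<\frac{\sigma_2(z^0)}{\sigma_1(z^0)}.$$

*Proof:* Suppose that no ratio $\sigma_i/\sigma_j$ depends on a third coordinate. By translation invariance, $\log(\sigma_i/\sigma_j)$ equals a constant plus $H_{ij}(z_i-z_j)$, where $H_{ij}$ is continuous and $H_{ij}(0)=0$. For distinct $i,j,l$,

$$H_{ij}(x)+H_{jl}(x')=H_{il}(x+x').$$

Setting $x=0$ or $x'=0$ shows that these three functions coincide. They are therefore additive, hence linear. Holding $l$ fixed shows that $\sigma_i$ is proportional to $w_i\exp(kz_i)$ with a common $k$, and caution forces $k>0$. This is a contradiction.

So some ratio differs at two points that differ only in a third coordinate. Order the two points appropriately and translate them so that $z^0\ge0$. ❑

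Choose $B$ so that $\sigma_a\ge2/B$ for all $a$ at all points within distance 1 of the segment $[z^0,z^1]$. For $\beta\in[1,B]^A$ and $V\in\mathbb R^A$, put

$$F(z,\beta,V)=\frac{V_1}{\beta_1\sigma_1(z)}+\frac{V_2}{\beta_2\sigma_2(z)}.$$

Here $z$ stands for the scaled estimates and $\beta$ for the relative step sizes of the actions. To move $z$ with velocity $V$, the opponent must pay actions 1 and 2 together more than their estimates, by an amount proportional to $F$. If those estimates are below $1/2$, the constraint $\mu_1+\mu_2\ge1$ allows only motions with $F>0$. The next lemma shows that such motions can nevertheless lower all the estimates.

**Lemma 4.3:** There are positive constants $c,\lambda,\bar V$ and $\iota\le1/2$ with the following property. For each $\beta\in[1,B]^A$ there are two paths from $z^0$: a *descending stroke*, ending at $z^0-\lambda\mathbf 1$, and a *closed stroke*, ending at $z^0$. Each has four straight legs of unit duration and speed at most $\bar V$, and stays within $1/2$ of $[z^0,z^1]$. If $V$ is the velocity of a leg, $z$ is within $\iota$ of that leg, and $\beta'\in[1,B]^A$ is within $\iota$ of $\beta$, then $F(z,\beta',V)\ge c$.

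*Proof:* In Appendix A. ❑

**Lemma 4.4:** Under the assumptions of Proposition 4.1, with the actions numbered as in Lemma 4.2, there is an $\eta>0$ such that for every sufficiently large $\kappa$ and every $Q_1$, some environment almost surely keeps $\max_aQ_t(a)\le\frac12-\eta$ for all large $t$.

*Proof:* In Appendix B. ❑

*Proof of Proposition 4.1:* Use the environment of Lemma 4.4. If $\omega<1$, Lemma 3.2 gives $|\sum_t(r_t-q_t)|\le KT^\omega$, and eventually $q_t\le\frac12-\eta$. If $\omega=1$, the estimates are sample means, so the average payoff is a convex combination of the $Q_{T+1}(a)$. ❑

The opponent uses action 3 as a decoy. Moving its estimate is unconstrained, and it shifts the odds between the two actions that matter. He raises the estimate of action 1 at the expense of action 2 at one set of odds, and reverses the trade at another. Fudenberg and Levine used closed loops in a similar way to explain failures of universal consistency, as do Soleymani, Farina and Jaillet (2026) for gradient descent. The geometry is that of Carathéodory (1909): a linear constraint on velocities that has no integrating factor does not confine the motion.

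## 5. Learning in Games

Suppose now that $y_t$ is chosen by a second player who receives $1-r_t$, so that his value is $1-v$. Each player follows the rule of Proposition 3.1(a), with the same $\delta$ and $\kappa$, and ignores the existence of the other. Their weights, step exponents and initial tables may differ. Let $W$ be the larger of their two sums of weights, and define $\Lambda$ accordingly.

For each state $s$, let $\gamma_T(s)$ be the empirical distribution of player 2's actions at $s$, with period $t$ weighted by $1/Z_t$. Here $Z_t$ is computed from player 1's table. This defines a stationary strategy $\gamma_T$ for player 2. It plays no part in learning, and anyone who records the run can compute it without knowing the game.

**Proposition 5.1:** Fix $\rho>0$. Almost surely the following hold.

(a) Payoffs and estimates are close to the value on average:

$$\limsup_T\Big|\frac1T\sum_t(r_t-v(s_t))\Big|\le\frac{2\Lambda}\kappa,\qquad\limsup_T\frac1T\sum_t|m_t-v(s_t)|\le\frac{7\Lambda}\kappa.$$

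(b) If every state has lower limiting frequency at least $\rho$, then player 1's best discounted payoff against $\gamma_T$, from any state $s$, is at most

$$v(s)+\frac{7\Lambda}{\kappa\rho(1-\delta)}$$

plus a term that tends to zero as $T\to\infty$. The same is true with the players reversed.

The frequency condition holds with $\rho=1$ in a repeated game. It holds with $\rho=p/j$, independently of $\kappa$, if each state is reached within $j$ periods with probability at least $p$, from any state and whatever the players do. In these cases the two weighted averages form an approximate equilibrium when $\kappa$ is large.

*Proof:* In this proof $o(1)$ denotes a term that tends to zero almost surely.

(a) The first bound is Proposition 3.1(a) applied to each player. Combined with (3.3), it gives $T^{-1}\sum_t\kappa d_t\ge-3\Lambda-o(1)$. For the positive parts, $\kappa d_t^+\le\log(1+\exp(\kappa d_t))$. Jensen's inequality, (3.2) and $\Lambda\ge\log2$ then give

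$$\frac1T\sum_t\kappa d_t^+\le2\Lambda+o(1),\qquad\text{and hence}\qquad\frac1T\sum_t\kappa d_t^-\le5\Lambda+o(1).\tag{5.1}$$

Adding these proves the second bound.

(b) Fix $s$. By Lemma 3.4, (5.1) and Jensen's inequality over the visits to $s$,

$$\frac1T\sum_{t:s_t=s}\pi_t\ge\frac\rho W\,e^{-5\Lambda/\rho}-o(1).$$

By (3.2) and concavity, the right side of (3.1) is at most $T(e^{L+\delta\Lambda}+o(1))$. At a fixed state, $\pi_t$ is proportional to $1/Z_t$. Divide (3.1) by $\sum_{t:s_t=s}\pi_t$ and use $We^{\delta\Lambda}=e^\Lambda$. For every $a$ this gives

$$\kappa D(s,a,\gamma_T(s))+1+L\le\rho^{-1}\exp(L+\Lambda+5\Lambda/\rho)+o(1),$$

where $D$ is extended linearly to mixed outcomes. Choose $L=-\Lambda-5\Lambda/\rho-\log(1/\rho)$, which makes the right side $1+o(1)$. Since $\log(1/\rho)\le1/(e\rho)\le\Lambda/\rho$,

$$D(s,a,\gamma_T(s))\le\frac{7\Lambda}{\kappa\rho}+o(1)\quad\text{for all }s,a.$$

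For any strategy of player 1 against $\gamma_T$, his discounted payoff less the value of the initial state telescopes to $E\sum_{i\ge1}\delta^{i-1}D(s_i,a_i,\gamma_T(s_i))$. This yields the bound. ❑

## 6. Sample Averages

We end with the case closest to Fudenberg and Levine's proposal for incomplete observation. In a repeated game with $\alpha_n=1/n$, the estimate of an action is the plain average of the payoffs it has brought. The rule is then their exponential fictitious play with the importance weights removed, and it ignores the order of the observations entirely. Lemma 3.2 is too weak to be useful here, but the term of Lemma 3.3 that we discarded in proving Proposition 3.1(a) takes its place.

**Proposition 6.1:** In a repeated game, the exponential rule with $\alpha_n=1/n$ and $\kappa\ge1$ is $\varepsilon$-safe for $\varepsilon=(1+\log(\kappa W))/\kappa$.

*Proof:* Lemmas 3.3 and 3.4 use no property of $v$, so we may replace it by $f=v-1/\kappa$ in the definitions of $G$, $\xi$, $\pi$ and $D$. The mixed action

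$$x(a)=(1-1/\kappa)x^*(a)+\frac{w_a}{\kappa W}$$

guarantees $f$, so (2.1) holds for $x$ and the new $D$.

Let $N_a$ be the number of plays of $a$ through period $T$. We have $c_n\le1+O(1/n)$. With $L=0$ and $\delta=0$, the two lemmas give

$$N_aG_{T+1}(a)+w_a\kappa\sum_t\pi_tD(a,y_t)\le N_a+o(T).$$

Multiply by $x(a)/w_a$, which lies in $[1/(\kappa W),1]$, and sum over $a$. The terms in $D$ have a nonnegative sum, so

$$\sum_a\frac{N_a}T\exp\big(\kappa(f-Q_{T+1}(a))\big)\le\kappa W+o(1).$$

The average payoff is $\sum_aN_aQ_{T+1}(a)/T$. By Jensen's inequality it is at least $f-\log(\kappa W)/\kappa-o(1)$. ❑

Proposition 4.1 includes $\omega=1$. So in repeated games with three or more actions, the exponential rules are exactly the choice rules under which plain sample averages give a guarantee approaching the minmax payoff as the intensity grows. We have not characterized the safe rules for two actions, where independence of irrelevant alternatives imposes no restriction.

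## 7. Appendix A: Proof of Lemma 4.3

Let $f_\beta=\beta_1\mathbf e_1-b\beta_2\mathbf e_2$. Then

$$F(z,\beta,f_\beta)=\frac{\sigma_2(z)/\sigma_1(z)-b}{\sigma_2(z)}.$$

This does not depend on $\beta$, and it is positive at $z^0$ and negative at $z^1$. Within distance 1 of the segment, $2/B\le F(z,\beta,\mathbf 1)\le B$. Hence there are $\chi>0$ and neighborhoods $U_0$ of $z^0$ and $U_1$ of $z^1$ such that, for all $\beta$,

$$F(z,\beta,f_\beta-2\chi\mathbf 1)\ge\chi\ \text{ on }U_0,\qquad F(z,\beta,-f_\beta-2\chi\mathbf 1)\ge\chi\ \text{ on }U_1.$$

For $h>0$, give the descending stroke the successive velocities

$$h(f_\beta-2\chi\mathbf 1),\qquad \ell\mathbf e_3+h\chi\mathbf 1,\qquad h(-f_\beta-2\chi\mathbf 1),\qquad-\ell\mathbf e_3+h\chi\mathbf 1.$$

They sum to $-\lambda\mathbf 1$, where $\lambda=2h\chi$. For the closed stroke, replace the last velocity by $-\ell\mathbf e_3+3h\chi\mathbf 1$.

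Choose $h$ so small that, for all $\beta$, the first leg lies in $U_0$, the third lies in $U_1$, and both strokes stay within $1/2$ of the segment. On the first and third legs $F\ge h\chi$. On the other two $F\ge2h\chi/B$, because $F$ does not involve $V_3$. Since $B\ge2$, we have $F\ge2c$ on every leg, where $c=h\chi/B$. The velocities are bounded uniformly in $\beta$, which gives $\bar V$. Uniform continuity of $F$ on compact sets gives $\iota$. ❑

## 8. Appendix B: Proof of Lemma 4.4

Put

$$\zeta=\frac1{2B\bar V},\qquad\eta=\min\Big\{\frac{\zeta c}8,\frac1{16}\Big\},\qquad C=\|z^0\|+|\ell|+1+\lambda.$$

None of these depends on $\kappa$. Let $z_t=\kappa(Q_t-\frac12\mathbf 1)$, so that the agent plays $\sigma(z_t)$. Let $N_t(a)$ count the plays of $a$ before period $t$, and put

$$\beta_t(a)=\Big(\frac t{N_t(a)+1}\Big)^\omega\ge1.$$

If the opponent chooses mean payoffs $\mu_t$, then given the history, the expected change in $z_t(a)$ is

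$$\kappa t^{-\omega}\beta_t(a)\sigma_a(z_t)\big(\mu_t(a)-Q_t(a)\big).\tag{B.1}$$

The opponent makes a series of attempts, each consisting of a preparation and a steering phase.

*Preparation.* He uses the fixed mean payoffs $\frac12\mathbf 1+z^0/\kappa$. These are feasible for large $\kappa$ because $z^0\ge0$. For fixed $\kappa$ the choice probabilities are bounded away from zero. If this phase went on forever, every action would therefore be played infinitely often. Since $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, each estimate would converge almost surely to its mean payoff. Thus $z_t\to z^0$ and $N_t(a)/t\to\sigma_a(z^0)\ge2/B$.

He ends the preparation at a date $t_0$. As $t_0\to\infty$, the probability tends to one that

$$\|z_{t_0}-z^0\|\le\iota/4\quad\text{and}\quad N_{t_0}(a)\ge\frac{3t_0}{2B}\ \text{ for all }a.\tag{B.2}$$

If (B.2) fails, he begins a new attempt.

*Steering.* Define the clock $\tau_t=\kappa\zeta\sum_{i=t_0}^{t-1}i^{-\omega}$, which tends to infinity. Take $t_0$ large enough that its increments are at most $\min\{1,\iota/(2\bar V)\}$.

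Build a continuous path $\psi$ from $z^0$ by joining strokes, each translated along $\mathbf 1$. The first $\lfloor2\kappa\eta/\lambda\rfloor$ strokes are descending and all later ones are closed. The stroke on $[4j,4j+4]$ is the one for $\beta_t$, where $t$ is the period with $\tau_t\le4j<\tau_{t+1}$. Thus

$$V_t=\frac{\psi(\tau_{t+1})-\psi(\tau_t)}{\tau_{t+1}-\tau_t}$$

is known at the start of period $t$. As long as

$$\|z_t-\psi(\tau_t)\|\le\iota/2\quad\text{and}\quad N_t(a)\ge t/B\ \text{ for all }a,\tag{B.3}$$

the opponent uses

$$\mu_t(a)=Q_t(a)+\frac{\zeta V_t(a)}{\beta_t(a)\sigma_a(z_t)}.\tag{B.4}$$

If (B.3) fails, he begins a new attempt.

*Feasibility.* Under (B.3) we have $\beta_t\in[1,B]^A$ and $\sigma_a(z_t)\ge2/B$, and

$$\tfrac12-2\eta-C/\kappa\le Q_t(a)\le\tfrac12+C/\kappa.$$

For large $\kappa$ the estimates therefore lie in $[\frac14,\frac34]$. The last term of (B.4) is at most $\frac14$ in absolute value, so $\mu_t\in[0,1]^A$.

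The vector $V_t$ is a convex combination of the velocities of at most two consecutive legs, and $z_t$ is within $\iota$ of each of these legs. Each belongs to a stroke chosen in a period $t'\le t$ with $\tau_t-\tau_{t'}\le5$. Since $i^{-\omega}\ge1/i$, this implies $t/t'\le\exp(5/(\kappa\zeta))$. Moreover

$$1\le\frac{N_t(a)+1}{N_{t'}(a)+1}\le1+B\Big(\frac t{t'}-1\Big).$$

So $\|\beta_t-\beta_{t'}\|\le\iota$ for large $\kappa$. Lemma 4.3, translation invariance and the linearity of $F$ in $V$ give $F(z_t,\beta_t,V_t)\ge c$. Hence for large $\kappa$,

$$\mu_t(1)+\mu_t(2)\ge1-4\eta-2C/\kappa+\zeta c\ge1.$$

*Success.* By (B.1) and (B.4), the process $z_t-\psi(\tau_t)$, stopped when (B.3) first fails, is a martingale. In each coordinate its increments have total variance at most $\kappa^2B^2\sum_{t\ge t_0}t^{-2\omega}$. This tends to zero as $t_0\to\infty$, because $\omega>1/2$. By Doob's inequality, the probability that the process ever moves by more than $\iota/4$ tends to zero.

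Up to the same stopping time, each action has probability at least $2/B$. By (B.2), $N_t(a)$ is then at least $3t/(2B)$ plus a martingale that starts at zero and has increments bounded by one. By Azuma's inequality, the probability that the second condition in (B.3) ever fails is at most $K\sum_{t\ge t_0}\exp(-t/(8B^2))$, which also tends to zero.

After any history, the opponent can therefore choose $t_0$ so that the attempt lasts forever with probability at least $1/2$. Almost surely some attempt does. Once its descending strokes are finished,

$$Q_t(a)\le\tfrac12-2\eta+C/\kappa\le\tfrac12-\eta$$

for all $a$ in every later period, provided $\kappa\ge C/\eta$. ❑

## 9. References

Arslantas, Y., E. Yuceel and M. O. Sayin, 2024, Strategizing against Q-Learners: A Control-Theoretical Approach, IEEE Control Systems Letters, 8.

Auer, P., N. Cesa-Bianchi, Y. Freund and R. E. Schapire, 2002, The Nonstochastic Multiarmed Bandit Problem, SIAM Journal on Computing, 32, 48-77.

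Beggs, A. W., 2005, On the Convergence of Reinforcement Learning, Journal of Economic Theory, 122, 1-36.

Brafman, R. I. and M. Tennenholtz, 2002, R-max: A General Polynomial Time Algorithm for Near-Optimal Reinforcement Learning, Journal of Machine Learning Research, 3, 213-231.

Carathéodory, C., 1909, Untersuchungen über die Grundlagen der Thermodynamik, Mathematische Annalen, 67, 355-386.

Cominetti, R., E. Melo and S. Sorin, 2010, A Payoff-Based Learning Procedure and Its Application to Traffic Games, Games and Economic Behavior, 70, 71-83.

Fudenberg, D. and D. K. Levine, 1995, Consistency and Cautious Fictitious Play, Journal of Economic Dynamics and Control, 19, 1065-1089 (working paper, June 1994).

Fudenberg, D. and D. K. Levine, 1999, Conditional Universal Consistency, Games and Economic Behavior, 29, 104-130.

Leslie, D. S. and E. J. Collins, 2005, Individual Q-Learning in Normal Form Games, SIAM Journal on Control and Optimization, 44, 495-514.

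Littman, M. L., 1994, Markov Games as a Framework for Multi-Agent Reinforcement Learning, International Conference on Machine Learning, 157-163.

Luce, R. D., 1959, Individual Choice Behavior, (Wiley, New York).

Sayin, M. O., K. Zhang, D. S. Leslie, T. Başar and A. Ozdaglar, 2021, Decentralized Q-Learning in Zero-Sum Markov Games, Advances in Neural Information Processing Systems, 34.

Shapley, L. S., 1953, Stochastic Games, Proceedings of the National Academy of Sciences, 39, 1095-1100.

Soleymani, A., G. Farina and P. Jaillet, 2026, Exact-Form Regret for Gradient Descent, Mirror Descent and Follow-the-Regularized-Leader, arXiv:2609.09466.

Tian, Y., Y. Wang, T. Yu and S. Sra, 2021, Online Learning in Unknown Markov Games, International Conference on Machine Learning.

Watkins, C. J. C. H. and P. Dayan, 1992, Q-Learning, Machine Learning, 8, 279-292.
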